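\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Es}{\mathbb{E}_s}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Frequency Compression without Phase Locking in Kuramoto Oscillator Lattices with Long Axonal Delay and Synaptic Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kuramoto oscillators with transmission delays and Hebbian plasticity of strength $\alpha$ and rate $\epsilon$. On large periodic lattices of dimension at least two, delays spanning many periods suppress the attraction between phases, but learning leaves an attraction between frequencies. We prove that all solutions then have the same long-time frequencies, up to a mean-square error that vanishes in the limit. The hypotheses are that the coupling is weak relative to the natural frequencies, that their range is below an explicit threshold $\Delta_c$, and that either the delays are short relative to $1/\alpha$ or learning is sufficiently fast. The limiting frequencies solve a delay-free self-consistency equation, which compresses a narrow distribution by the factor $2\epsilon/(\alpha+2\epsilon)$. The threshold is sharp. It is infinite for $\epsilon>\alpha/16$ and asymptotic to $\sqrt{2\alpha\epsilon}$ for slow learning. For every learning rate and arbitrarily long delays, we obtain the same frequencies from free-running initial histories, provided the natural frequencies exceed $\alpha/2$ and are narrowly distributed. At weak coupling and fixed disorder, exact locking is impossible in this limit. On a ring, by contrast, locked waves with weak disorder exist along an unbounded sequence of delays.
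\end{abstract}

\maketitle

\section{Introduction}

Neural rhythms are coordinated by signals that take time to arrive, through synapses that change with use. The Kuramoto model has been extended in each of these directions. Distance-dependent delays produce traveling waves \cite{Zanette,Jeong}, and Hebbian learning produces antipodal clusters \cite{Seliger,Niyogi}.

Timms and English \cite{TE} combined the two mechanisms. On a ring they found locked waves with integer and half-integer mode numbers. Their two-dimensional simulations looked quite different. With static coupling the frequencies did not settle. Once learning was switched on, the frequencies came together, although the phase pattern grew more complicated and the coupling strengths spread over their whole range. Why does learning bring frequencies together in so frustrated a network, what frequencies result, and why does the dimension matter?

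Without delay, the Hebbian model has a gradient structure, and there are rigorous results on synchronization and on the stability of locked states \cite{Ha,Gushchin,Bronski}; see also Ref.~\cite{Yoon}. Delay makes the interaction non-reciprocal, and these arguments no longer apply. Work on delayed adaptive networks has used simulation \cite{Karimian}, perturbative reduction to a few clusters \cite{Anand}, and slow--fast analysis of two oscillators \cite{Wang}. Continuum treatments of slow adaptation use approximate closures \cite{Cestnik}. We know of no earlier theorem that determines the long-time frequencies of a large delayed Hebbian network from arbitrary initial data.

Here we prove such a theorem. The force through a Hebbian synapse splits into a term that depends on the phases and a term that depends only on their increments. Delays that scatter the arriving phases cancel the first term but not the second. Our main tool is a sharp inequality for the second term, valid along every trajectory. It yields the following results.
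\begin{itemize}
\item For weak coupling and a frequency range below $\Delta_c$, every solution follows one explicit frequency vector in mean square, up to an error measuring how well the delays scatter phases. This requires delays short compared with the coupling time, though they may span many periods, or else sufficiently fast learning (Theorem~\ref{th:global}). The threshold cannot be raised (Proposition~\ref{pr:sharp}).
\item The error tends to zero on large lattices of dimension $d\ge2$ with long delays (Corollary~\ref{co:lattice}). The conclusion fails for $d=1$ (Proposition~\ref{pr:ring}).
\item On those lattices, for narrow distributions and moderate coupling, the same frequencies are selected at every learning rate and for arbitrarily long delays, provided the initial frequency history is close to them. The initial phases and bounded initial weights are arbitrary (Theorem~\ref{th:local}).
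\end{itemize}

Several ingredients have precedents. Complex Hebbian weights appear in Ref.~\cite{HI}. A Lorentzian frequency shift like the one below occurs in the exact multicluster solutions of Berner, Sch\"oll and Yanchuk \cite{Berner}. The scale $\sqrt{2\alpha\epsilon}$ was found perturbatively as the existence boundary of two-cluster states \cite{Fialkowski,Anand}. Frequency-domain passivity arguments are classical \cite{Zames} and have been applied to the linear stability of adaptive networks \cite{Kastendiek}. We use them on the full nonlinear system, and show that in the regime above the two-cluster boundary is the threshold for global attraction.

\section{The Model}

Write $\av{\cdot}_j=N^{-1}\sum_j$, let $\av{\cdot}$ be the average over all indices, and put $|x|_2=\av{|x|^2}^{1/2}$. The model of Ref.~\cite{TE} is
\begin{equation}
\dot\phi_i=\omega_i-\av{K_{ij}\sin\theta_{ij}}_j,\qquad
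\dot K_{ij}=\epsilon(\alpha\cos\theta_{ij}-K_{ij}),\qquad
\theta_{ij}(t)=\phi_i(t)-\phi_j(t-\tau_{ij}).
\label{eq:model}
\end{equation}
Here $\alpha,\epsilon>0$ and $\tau_{ij}=\tau_{ji}\ge0$, and we set $a=\alpha/2$. The natural frequencies lie in an interval $[\omega_-,\omega_+]\subset(0,\infty)$ of length $\Delta$. Their mean is $\bar\omega$ and their standard deviation is $\sigma$.

Initial data consist of real weights $K_{ij}(0)$ and a Lipschitz history of the real-valued phases on $[-\tau_{\max},0]$. Since $|K_{ij}|\le\max(\alpha,|K_{ij}(0)|)$, solutions are global and have bounded frequencies. We measure long-time behavior with the seminorm
\[
\|f\|=\limsup_{R\to\infty}\Big(\frac1R\int_0^R|f(t)|_2^2\,dt\Big)^{1/2}.
\]

The delays enter through the operator $(Pf)_i(t)=\av{f_j(t-\tau_{ij})}_j$. Its symbol is the matrix $\hat P(\nu)=(N^{-1}e^{-\imath\nu\tau_{ij}})$, whose operator norm is at most $1$. Define
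\begin{equation}
\tau=\max_i\av{\tau_{ij}^2}_j^{1/2},\qquad
\eta=\sup\{\|\hat P(\nu)\|_{\rm op}:\ \omega_-/2\le\nu\le4\omega_+\}.
\end{equation}
The number $\eta$ bounds the coherent field that any phase pattern oscillating in this band can produce. Without delay $\eta=1$.

Our main example is the periodic lattice $\mathbb Z_n^d$, with $N=n^d$ and
\begin{equation}
\tau_{ij}=T|i-j|/n,
\label{eq:lattice}
\end{equation}
where $|i-j|$ is the Euclidean distance on the torus. We will see that $\eta$ becomes small when $d\ge2$. The question is what learning can accomplish when no pattern produces a coherent field.

\section{Analytical Results}

\subsection{The self-consistency equation}

Put
\[
h(x)=\frac{\epsilon x}{\epsilon^2+x^2},\qquad H(x)=x+ah(x),\qquad
\Delta_c=\inf\{H(x):x>0,\ H'(x)\le0\}.
\]
The condition $H'(x)\le0$ is a quadratic inequality in $x^2$. It has no solution when $\epsilon>\alpha/16$, and then $\Delta_c=\infty$. Otherwise its positive solutions form an interval $[x_1,x_2]$, and $\Delta_c=H(x_2)$. In particular $\Delta_c\sim\sqrt{2\alpha\epsilon}$ as $\epsilon/\alpha\to0$.

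Suppose $\Delta<\Delta_c$. Let $D$ be the unique root of $H(D)=\Delta$, and define
\begin{equation}
\kappa=\frac{D^2}{\epsilon^2+D^2},\qquad
m=\inf_{|\delta|\le D,\ \nu\ne\delta}\frac{H(\nu)-H(\delta)}{\nu-\delta}.
\label{eq:m}
\end{equation}
For $|\delta|\le D$, the value $H(\delta)$ is taken only once and $H'(\delta)>0$. The quotient tends to $1$ as $|\nu|\to\infty$. Hence $0<m\le1$. Explicitly, $m=1-\frac{a}{2\epsilon}\max c(1-c)$, where the maximum is over $\sqrt{1-\kappa}\le c\le1$. Thus $m\to1$ as $\Delta\to0$.

The frequencies selected by the network will be the solution of
\begin{equation}
\Omega_i+\frac{\alpha}{2N}\sum_{j=1}^N\frac{\epsilon(\Omega_i-\Omega_j)}{\epsilon^2+(\Omega_i-\Omega_j)^2}=\omega_i .
\label{eq:sc}
\end{equation}

\begin{lemma}\label{le:sc}
If $\Delta<\Delta_c$, Eq.~\eqref{eq:sc} has exactly one solution. It has mean $\bar\omega$, lies in $[\omega_-,\omega_+]$, and satisfies $|\Omega_i-\Omega_j|\le D$. Moreover,
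\begin{equation}
|\Omega-\bar\omega|_2\ge\frac{\epsilon\sigma}{\epsilon+a},\qquad
\Big|\Omega-\bar\omega-\frac{\epsilon}{\epsilon+a}(\omega-\bar\omega)\Big|_2\le\frac{D^2}{\epsilon^2}\,\frac{\epsilon\sigma}{\epsilon+a}.
\label{eq:compress}
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0=\epsilon/(\epsilon^2+D^2)$, so that $\Delta=(1+ac_0)D$. Given a vector $Y$ with mean $\bar\omega$ and range at most $D$, put $c_{ij}=\epsilon/(\epsilon^2+(Y_i-Y_j)^2)\in[c_0,1/\epsilon]$ and solve
\[
X_i+a\av{c_{ij}(X_i-X_j)}_j=\omega_i .
\]
The operator on the left is symmetric and fixes constants. On vectors of mean zero its spectrum lies in $[1+ac_0,1+a/\epsilon]$. Evaluating the equation at the largest and smallest $X_i$ shows that $X_i\in[\omega_-,\omega_+]$ and that $X$ has range at most $\Delta/(1+ac_0)=D$. Brouwer's theorem gives a fixed point $\Omega$. The spectral bounds imply \eqref{eq:compress}, because $(1+ac_0)(1+D^2/\epsilon^2)\ge1+a/\epsilon$.

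Every solution has mean $\bar\omega$ and satisfies $\av{H(\Omega_i-\Omega_j)}_j=\omega_i-\bar\omega$. Let $\Omega'$ be another solution, and let $\delta_{ij}$ and $\delta'_{ij}$ be the pairwise differences of $\Omega$ and $\Omega'$. Subtract the two equations, multiply by $\Omega_i'-\Omega_i$ and average. This gives $\av{(\delta'-\delta)(H(\delta')-H(\delta))}=0$, so $\delta'=\delta$ by \eqref{eq:m}.
\end{proof}

For slow learning, $D/\epsilon\sim\Delta/a$ is small throughout the range $\Delta<\Delta_c$. The spread of the frequencies is then reduced by the factor $\epsilon/(\epsilon+a)=2\epsilon/(\alpha+2\epsilon)$.

\subsection{The response of one synapse}

Extend each $\phi_i$ to $t<-\tau_{\max}$ with slope $\Omega_i$. Write $\Es g=\int_0^\infty\epsilon e^{-\epsilon s}g(s)\,ds$, and introduce the memory variable
\begin{equation}
w_{ij}(t)=\Es\, e^{-\imath[\theta_{ij}(t)-\theta_{ij}(t-s)]},\qquad
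\dot w_{ij}=\epsilon(1-w_{ij})-\imath\dot\theta_{ij}w_{ij},\qquad |w_{ij}|\le1.
\label{eq:w}
\end{equation}
Integrating the learning rule gives
\begin{equation}
K_{ij}=\alpha\Re(e^{\imath\theta_{ij}}w_{ij})+O(e^{-\epsilon t}).
\label{eq:K}
\end{equation}
Now use $2\sin\theta\cos\theta'=\sin(\theta-\theta')+\sin(\theta+\theta')$ to obtain
\begin{equation}
\dot\phi_i=\omega_i+a\av{\Im w_{ij}}_j+A_i+Z_i,\qquad
A_i=a\,\Es\Im\big[\overline{f_i^s}\,(Pf^s)_i\big],\qquad
f^s_i(t)=e^{\imath[\phi_i(t)+\phi_i(t-s)]}.
\label{eq:split}
\end{equation}
Here $|Z_i|\le(\alpha+\max|K_{ij}(0)|)e^{-\epsilon t}$ for $t\ge0$. These identities hold for any Lipschitz extension of the history. Only $A$ depends on the phases themselves.

We will use the deviations
\[
b_i=\dot\phi_i-\Omega_i,\qquad \delta_{ij}=\Omega_i-\Omega_j,\qquad
\beta_{ij}=b_i(t)-b_j(t-\tau_{ij}),\qquad
p_{ij}=w_{ij}-w_{ij}^*,\qquad w^*_{ij}=\frac{\epsilon}{\epsilon+\imath\delta_{ij}} .
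\]
Since $\dot\theta=\delta+\beta$ and $\Im w^*=-h(\delta)$, Eqs.~\eqref{eq:sc}, \eqref{eq:w} and \eqref{eq:split} become
\begin{equation}
b_i=a\av{\Im p_{ij}}_j+F_i,\qquad F=A+Z,\qquad
\dot p=-(\epsilon+\imath\delta)p-\imath\beta(w^*+p).
\label{eq:dev}
\end{equation}
The equation for $p$ has the nonlinear term $\beta p$. A unitary change of variable removes it without changing the work $\beta\Im p$.

\begin{lemma}\label{le:syn}
Let $|\delta|\le D$, let $\beta$ be any bounded real function, and let $p$ be the deviation $w-w^*$ produced by $\dot\theta=\delta+\beta$. On every bounded interval $I$,
\[
a\int_I\beta\Im p\le(1-m)\int_I\beta^2+O(1),\qquad
(\epsilon^2+\delta^2)\int_I|p|^2\le\int_I\beta^2+O(1).
\]
The $O(1)$ terms depend only on $a$, $\epsilon$, $D$ and $\sup|\beta|$.
\end{lemma}

\begin{proof}
Put $u=e^{\imath(\theta-\delta t)}$, $g=\dot u=\imath\beta u$ and $q=up$. Then
\[
\dot q=-(\epsilon+\imath\delta)q-w^*g,\qquad |g|=|\beta|,\qquad |q|=|p|,\qquad \beta\Im p=\Re(\bar gq).
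\]
Let $q_I$ be the causal response of this linear equation to $g\mathbf 1_I$. On $I=[t_0,t_1]$ we have $|q-q_I|\le2e^{-\epsilon(t-t_0)}$, so replacing $q$ by $q_I$ costs $O(1)$. At frequency $\nu-\delta$ the transfer function is
\[
G=-\frac{\epsilon}{(\epsilon+\imath\delta)(\epsilon+\imath\nu)},\qquad\text{with}\qquad
\Re G=-\frac{\epsilon(\epsilon^2-\delta\nu)}{(\epsilon^2+\delta^2)(\epsilon^2+\nu^2)}=-\frac{h(\nu)-h(\delta)}{\nu-\delta}.
\]
Thus $a\Re G\le1-m$ and $|G|^2\le1/(\epsilon^2+\delta^2)$. Plancherel's theorem gives both inequalities.
\end{proof}

A condition on steady frequencies, Eq.~\eqref{eq:m}, therefore controls every time-dependent motion of the synapse, including phase slips. The next lemma controls the phase-dependent force.

\begin{lemma}\label{le:P}
Let $f_j=e^{\imath\psi_j}$ with $\psi_j$ Lipschitz. Suppose $\|\hat P(\xi)\|_{\rm op}\le\eta'$ on each interval $[\nu_j-\rho,\nu_j+\rho]$. Then $\|Pf\|\le\eta'+\|\dot\psi-\nu\|/\rho$.
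\end{lemma}

\begin{proof}
Multiply $f$ by a cutoff $\chi$ that equals $1$ on $[-\tau_{\max},R]$ and has linear ramps of unit length. Split the Fourier transform of $\chi f_j$ into its parts inside and outside $[\nu_j-\rho,\nu_j+\rho]$. On the first part $P$ has norm at most $\eta'$. On the second it has norm at most $1$, and the squared $L^2$ norm of that part is at most
\[
\rho^{-2}\int|(\partial_t-\imath\nu_j)(\chi f_j)|^2=\rho^{-2}\int_0^R(\dot\psi_j-\nu_j)^2+O(1).
\]
Average over $j$, divide by $R$, and let $R\to\infty$.
\end{proof}

Applying the lemma to $f^s$, with $\nu_j=2\Omega_j$ and $\rho=\omega_-$, yields
\begin{equation}
\|F\|=\|A\|\le a\eta+\frac{\alpha}{\omega_-}\|b\|.
\label{eq:A}
\end{equation}

\subsection{Global selection of the frequencies}

\begin{theorem}\label{th:global}
Suppose that $\Delta<\Delta_c$ and
\[
\mu:=\max\Big\{\frac m3-\alpha\tau,\ \ 1-\frac{\alpha(1+3\kappa)}{8\epsilon}\Big\}-\frac{\alpha}{\omega_-}>0 .
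\]
Then, for every $N$, every solution of Eq.~\eqref{eq:model} satisfies
\begin{equation}
\|\dot\phi-\Omega\|\le\frac{\alpha\eta}{2\mu},
\label{eq:main}
\end{equation}
where $\Omega$ is the solution of Eq.~\eqref{eq:sc}.
\end{theorem}

The first entry in the maximum allows arbitrarily slow learning. It restricts $\alpha\tau$ but not $\bar\omega\tau$, so weakly coupled oscillators may have delays of many periods. The second entry places no restriction on the delays. It is positive for small $\Delta$ when $\epsilon>\alpha/8$, and for all $\Delta$ when $\epsilon\ge\alpha/2$.

\begin{proof}
Choose $R_k\to\infty$ along which the mean square of $b$ over $[0,R_k]$ tends to $\|b\|^2$ and all the averages below converge. In this proof, norms and inner products $(\cdot,\cdot)$ denote these limits. They are unaffected by time shifts, and the upper bound \eqref{eq:A} still holds. Put $c_i=a\av{\Im p_{ij}}_j=b_i-F_i$.

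\emph{The first entry.} Define $r_{ij}(t)=\Im p_{ij}(t+\tau_{ij})+\Im p_{ji}(t)$, which measures the failure of reciprocity. Shifting time in the term that contains $b_j(t-\tau_{ij})$ gives
\[
a(\beta,\Im p)=2(b,c)-a(b_j,r_{ij}).
\]
Since $w^*_{ji}=\overline{w^*_{ij}}$, we have $r_{ij}=\Im[w_{ij}(t+\tau_{ij})-\overline{w_{ji}(t)}]$. Also
\[
\theta_{ij}(t+\tau_{ij})+\theta_{ji}(t)=\phi_i(t+\tau_{ij})-\phi_i(t-\tau_{ij}).
\]
It follows from \eqref{eq:w} that
\[
|r_{ij}(t)|\le\Es\int_{-\tau_{ij}}^{\tau_{ij}}|b_i(t+u)-b_i(t+u-s)|\,du ,
\]
so $\|r\|\le4\tau\|b\|$. Together with Lemma~\ref{le:syn}, this gives
\begin{equation}
2(1-\alpha\tau)\|b\|^2-2\|b\|\|F\|\le a(\beta,\Im p)\le(1-m)\|\beta\|^2 .
\label{eq:work}
\end{equation}

Next we bound $\|\beta\|^2=2\|b\|^2-2(b,Pb)$. By \eqref{eq:dev}, $|\dot p|\le|\epsilon+\imath\delta||p|+|\beta|$. The second inequality of Lemma~\ref{le:syn} then gives $\|\dot p\|\le2\|\beta\|\le4\|b\|$, and hence $\|\dot c\|\le2\alpha\|b\|$. Let $P_0$ be the instantaneous mean over the network. Then $(b,P_0b)\ge0$, and
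\[
\|(P-P_0)b\|\le\tau\|\dot c\|+2\|F\|\le2\alpha\tau\|b\|+2\|F\| .
\]
Therefore $\|\beta\|^2\le2(1+2\alpha\tau)\|b\|^2+4\|b\|\|F\|$. Substituting in \eqref{eq:work} and using $0<m\le1$, we obtain
\begin{equation}
(m/3-\alpha\tau)\|b\|\le\|F\|.
\label{eq:first}
\end{equation}

\emph{The second entry.} For each synapse write $w^*=e^{-\imath\gamma}\cos\gamma$, where $\tan\gamma=\delta/\epsilon$ and so $\sin^2\gamma\le\kappa$. Write $p=(x+\imath y)\cos\gamma$ and $b_j^\tau=b_j(t-\tau_{ij})$. Equation~\eqref{eq:dev} gives
\begin{align*}
\tfrac12\tfrac{d}{dt}(x^2+y^2)&=-\epsilon(x^2+y^2)-\beta x\sin\gamma+b_j^\tau y\cos\gamma-b_i\Im p\\
&\le\frac{\beta^2\sin^2\gamma+(b^\tau_j)^2\cos^2\gamma}{4\epsilon}-b_i\Im p\\
&\le\frac{2\kappa b_i^2+(1+\kappa)(b_j^\tau)^2}{4\epsilon}-b_i\Im p .
\end{align*}
The left side has time average zero, so $(b,c)\le a(1+3\kappa)\|b\|^2/(4\epsilon)$. Hence
\begin{equation}
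\Big(1-\frac{\alpha(1+3\kappa)}{8\epsilon}\Big)\|b\|\le\|F\|.
\label{eq:second}
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second} with \eqref{eq:A} proves the theorem.
\end{proof}

The theorem also accommodates distributions with tails, such as a Gaussian. Suppose the actual natural frequencies are $\omega_i'$, and let $\omega_i$ be their truncations to $[\omega_-,\omega_+]$. The only change is that $\omega'-\omega$ is added to $F$. The bound in \eqref{eq:main} then increases by $|\omega'-\omega|_2/\mu$.

The following proposition shows that the compression is due to learning, and that it is different from locking.

\begin{proposition}\label{pr:contrast}
(a) If $\epsilon=0$ and $K_{ij}\equiv K$ with $|K|<\omega_-/2$, then every solution satisfies
\[
\|\dot\phi-\omega\|\le\frac{|K|\eta}{1-2|K|/\omega_-}.
\]
(b) If $\epsilon>0$, $\alpha\le3\omega_-/2$ and $\sigma>\alpha\eta/2$, then no solution has all $\dot\phi_i(t)$ converging to a common limit.
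\end{proposition}

\begin{proof}
(a) We have $|\dot\phi_i-\omega_i|\le|K|\,|(Pe^{\imath\phi})_i|$. Apply Lemma~\ref{le:P} with $\nu_j=\omega_j$ and $\rho=\omega_-/2$.

(b) Suppose the common limit is $\Omega_0$. Then $w_{ij}\to1$ and $\theta_{ij}=\phi_i-\phi_j+\Omega_0\tau_{ij}+o(1)$, so
\[
\omega_i-\Omega_0=a\av{\sin2(\phi_i-\phi_j+\Omega_0\tau_{ij})}_j+o(1).
\]
Thus $|\Omega_0-\bar\omega|\le a$, which puts $2\Omega_0$ in $[\omega_-/2,4\omega_+]$. It follows that $\sigma\le|\omega-\Omega_0|_2\le a\|\hat P(2\Omega_0)\|_{\rm op}\le a\eta$, a contradiction.
\end{proof}

\section{Results for Periodic Arrays}

We now specialize to the delays \eqref{eq:lattice}.

\subsection{One-Dimensional Array}

On a ring, a wave traveling at the signal speed arrives in phase from half of the network, however long the delay. This is enough to lock nonidentical oscillators. For odd $q$, the solutions below are disordered versions of the half-integer modes of Ref.~\cite{TE}.

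\begin{proposition}\label{pr:ring}
Let $d=1$, $\alpha\le\omega_-$ and $\Delta\le\alpha/3200$. For every integer $q$ with $1\le q<N/4$ there is an $\Omega_0$, with $|\Omega_0-\bar\omega|\le\alpha/2$, such that at $T=\pi q/\Omega_0$ the model has a locked solution
\[
\phi_j=\Omega_0t-\pi qj/N+\xi_j/2,\qquad |\xi_j|\le40\Delta/\alpha .
\]
\end{proposition}

\begin{proof}
With $K_{ij}=\alpha\cos\theta_{ij}$, we must solve $\omega_i-\Omega_0=a\av{\sin2\theta_{ij}}_j$. Write $j\equiv i-r$ with $-N/2<r\le N/2$. When $\Omega_0T=\pi q$,
\[
2\theta_{ij}\equiv\lambda_r+\xi_i-\xi_j\pmod{2\pi},\qquad\lambda_r=2\pi q(|r|-r)/N ,
\]
which does not involve $\Omega_0$. The equation therefore reads
\[
(\omega_i-\Omega_0)/a=\av{\sin\lambda_r}_r+(M\xi)_i+Q_i(\xi),\qquad
(M\xi)_i=\av{\cos\lambda_r\,(\xi_i-\xi_{i-r})}_r,
\]
where $|Q_i|\le2|\xi|_\infty^2$.

The matrix $M$ is circulant. Pairing $r$ with $-r$ shows that $\av{\cos\lambda_r}_r=1/2$, and that the eigenvalue of $M$ on a nonzero Fourier mode $k$ has real part
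\[
\av{\cos^2(2\pi qr/N)\,[1-\cos(2\pi kr/N)]}_r\ge1/4 .
\]
For $\xi$ of mean zero we get $|\xi|_2\le4|M\xi|_2$, and so $|\xi|_\infty\le2(|M\xi|_\infty+|\xi|_2)\le10|M\xi|_\infty$.

Put $\rho=20\Delta/a\le1/80$. The map $\xi\mapsto M^{-1}[(\omega-\bar\omega)/a-Q+\av Q]$ preserves the mean-zero ball $|\xi|_\infty\le\rho$, since $10(\Delta/a+4\rho^2)\le\rho$. It therefore has a fixed point. The mean of the equation determines $\Omega_0$, with $|\Omega_0-\bar\omega|\le a$, and we then set $T=\pi q/\Omega_0$.
\end{proof}

When $\Delta<\Delta_c$, these solutions have $\|\dot\phi-\Omega\|\ge\epsilon\sigma/(\epsilon+a)$ by \eqref{eq:compress}, however large $q$ and $N$ are. We make no claim about their stability.

\subsection{Two- and Higher-Dimensional Arrays}

In higher dimension the surfaces of equal delay are curved, and no pattern can match them.

\begin{lemma}\label{le:vdc}
For $d\ge2$ and $\nu\ne0$, we have $\|\hat P(\nu)\|_{\rm op}\le C_d\big(|\nu T|^{-1/2}+|\nu T|^{1/2}/n\big)$.
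\end{lemma}

\begin{proof}
Put $k=|\nu|T$. The matrix $\hat P(\nu)$ is a convolution, so its norm is
\[
\max_\xi n^{-d}\Big|\sum_xe^{\imath(k|x|/n+\xi\cdot x)}\Big|,\qquad x\in(-n/2,n/2]^d\cap\mathbb Z^d .
\]
We use van der Corput's estimate \cite[Theorem 2.2]{GK}. It states that if $0<\lambda\le g''\le B\lambda$ on an interval of length $\ell\ge1$, then the sum of $e^{\imath g}$ over the integers of that interval has modulus at most $C_B(\ell\lambda^{1/2}+\lambda^{-1/2})$.

Classify each $x\ne0$ by the first index $l$ at which $|x_l|$ is largest, and put $\rho=|x_l|$. For each $l$ choose an index $l'\ne l$, and fix all coordinates except $x_{l'}$. This coordinate runs over consecutive integers in $[-\rho,\rho]$. There the second derivative of the phase is
\[
\frac kn\,\frac{|x|^2-x_{l'}^2}{|x|^3}\in\Big[\frac{k}{d^{3/2}n\rho},\ \frac{k}{n\rho}\Big].
\]
Each such line contributes at most $C_d(k^{1/2}+nk^{-1/2})$, and there are at most $dn^{d-1}$ lines. The origin contributes $1\le k^{1/2}+k^{-1/2}$.
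\end{proof}

\begin{corollary}\label{co:lattice}
Fix $d\ge2$, $\alpha$, $\epsilon$ and $\Delta<\Delta_c$. Consider a sequence of lattices with
\begin{equation}
\omega_-T\to\infty,\qquad\omega_+T/n^2\to0,
\label{eq:limit}
\end{equation}
and $\liminf\mu>0$. Then $\|\dot\phi-\Omega\|\to0$, uniformly over all initial data. If $\sigma$ stays bounded away from zero, then eventually no solution has a common limiting frequency.
\end{corollary}

\begin{proof}
Lemma~\ref{le:vdc} gives $\eta\to0$, and $\mu>0$ implies $\alpha<\omega_-$. Apply Theorem~\ref{th:global} and Proposition~\ref{pr:contrast}(b).
\end{proof}

The threshold $\Delta_c$ cannot be improved, even when $\alpha\tau$, $\alpha/\omega_-$ and $\eta$ all tend to zero.

\begin{proposition}\label{pr:sharp}
Fix $d\ge2$, $\epsilon<\alpha/16$ and $\Delta_c<\Delta<H(x_1)$. Let $\delta_1<\delta_2$ be the two roots of $H(\delta)=\Delta$ at which $H'>0$. Take $n$ even, and arrange the frequencies $\omega_i=\bar\omega\pm\Delta/2$ in a checkerboard. If \eqref{eq:limit} holds and $T\to0$, then for each $\delta\in\{\delta_1,\delta_2\}$ there are solutions with
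\[
\sup_{t>0}\max_i|\dot\phi_i-(\bar\omega\pm\delta/2)|\to0 .
\]
\end{proposition}

\begin{proof}
Take $\phi_i=(\bar\omega\pm\delta/2)t$ for all $t\le0$, and $K_{ij}(0)=\alpha\Re(e^{\imath\theta_{ij}}w_{ij})|_{t=0}$. Then $Z=0$ and $|\dot\phi_i-\bar\omega|\le\alpha+\Delta/2$. By translation symmetry the phases take only two values, $\phi_\pm$. Let $w$ be the memory variable \eqref{eq:w} of $\phi_+-\phi_-$.

Since $\phi_j(t-\tau_{ij})=\phi_j(t)-\bar\omega\tau_{ij}+O(T)$, each $w_{ij}$ is within $O(T)$ of $1$, $w$ or $\bar w$, according to the colors of $i$ and $j$. For the same reason $Pf^s=\hat P(2\bar\omega)f^s+O(T)$. The force $A$ is constant on each half of the lattice, so $|A_i|\le\sqrt2a\eta+O(T)$ at all times. Hence
\[
\dot\phi_\pm=\bar\omega\pm\tfrac12(\Delta+a\Im w)+O(\eta+T),\qquad
\dot w=\epsilon(1-w)-\imath(\Delta+a\Im w)w+O(\eta+T).
\]
The initial value $w=\epsilon/(\epsilon+\imath\delta)$ is an equilibrium of the unperturbed planar equation. Its Jacobian has trace $-2\epsilon-a\Re w<0$ and determinant $(\epsilon^2+\delta^2)H'(\delta)>0$. A quadratic Lyapunov function therefore keeps $w$ within $O(\eta+T)$ of the equilibrium for all time.
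\end{proof}

Theorem~\ref{th:global} leaves out slow learning with $\alpha T$ large. We now treat this regime, under a condition on the initial frequency history.

\begin{theorem}\label{th:local}
Fix $d\ge2$, $\alpha,\epsilon,L>0$, and an interval $[\omega_-,\omega_+]$ for which
\[
\Delta<\Delta_c,\qquad D\le\epsilon,\qquad \alpha<2m\omega_- .
\]
There is an $s_0>0$ with the following property. Suppose $|K_{ij}(0)|\le L$, and suppose the history satisfies $|\dot\phi_i|\le L$ and
\[
\frac1T\int_{-\tau_{\max}}^0|\dot\phi-\Omega|_2^2\,dt\le s_0^2 .
\]
Then $\|\dot\phi-\Omega\|\to0$ as $T\to\infty$ and $T/n^2\to0$. The convergence is uniform over such initial data and over all natural frequencies in the interval.
\end{theorem}

The conditions on the interval hold for any $\epsilon>0$ if it is a short enough interval around a frequency greater than $\alpha/2$. The proof of Lemma~\ref{le:sc} gives $|\omega-\Omega|_2\le\sigma$, so a free-running history $\dot\phi_i=\omega_i$ qualifies when $\sigma$ is small. The theorem thus covers the starting protocol of Ref.~\cite{TE}, namely $\alpha=\bar\omega=1$, $K_{ij}(0)=1$ and arbitrary phases, for every $\epsilon>0$ and sufficiently narrow distributions.

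\begin{proof}
For $0\le R<\infty$ define
\[
[f]_1=\sup_{t\le R}\frac1T\int_{t-T}^t\av{|f|},\qquad [f]_2=\big[\,|f|^2\big]_1^{1/2}.
\]
For $R=\infty$, replace the supremum by $\limsup_{t\to\infty}$. Backward time shifts are contractions for these seminorms. So is $P$, which is an average of lattice translations composed with such shifts.

Put $S=[b]_2$. Then $[\beta]_2\le2S$. Also $[p]_2\le2S/\epsilon$, because $|p|\le\Es\int_{t-s}^t|\beta|$. Below, $C$ depends only on the fixed parameters, and $o(1)$ is uniform in $R$, in $s$ and in the data. Note that $|b_i|\le C$.

\emph{Step 1: the operator $P$ passes only slow signals.} Let $\Lambda_\ell f(t)=\ell^{-1}\int_{t-\ell}^tf$, where $1\le\ell\le T$. If $|f|$ and $|\dot f|$ are bounded by $C$, then
\begin{equation}
[P(f-\Lambda_\ell f)]_2\le C(\ell/T)^{1/2}[f]_2+o(1),\qquad
[P\Lambda_\ell f]_2\le C(T/\ell)[f]_1 .
\label{eq:smooth}
\end{equation}
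The second bound follows from $|P\Lambda_\ell f(t)|\le\ell^{-1}\int_{t-\ell-\tau_{\max}}^t\av{|f|}$.

For the first, note that on the window $[t-T,t]$ only the values of $f$ in $[t-2T-\tau_{\max},t]$ matter. Cut $f$ off outside this interval, with ramps of unit length. The result has squared $L^2$ norm at most $CT[f]_2^2+C$ (for $R=\infty$, once $t$ is large), and its derivative has squared norm at most $CT$. By Lemma~\ref{le:vdc}, the symbol of $P(1-\Lambda_\ell)$ is bounded by
\[
C\big(|\nu T|^{-1/2}+|\nu T|^{1/2}/n\big)\min(2,|\nu|\ell)\le C(\ell/T)^{1/2}+C|\nu|^{1/2}T^{1/2}/n .
\]
Plancherel's theorem now gives the first bound in \eqref{eq:smooth}. From here on we write $\Lambda=\Lambda_{\sqrt T}$.

\emph{Step 2: the forcing terms.} Average the identity $\dot f_j^s=\imath[2\Omega_j+b_j(t)+b_j(t-s)]f_j^s$ over a time $\ell$. This gives $[\Lambda_\ell f^s]_2\le S/\omega_-+C/\ell$. Put $g^s=P\Lambda_{T^{3/4}}f^s$. Then $[g^s]_2\le S/\omega_-+o(1)$, and $[Pf^s-g^s]_2=o(1)$ by \eqref{eq:smooth}.

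Over a time $\sqrt T$ the function $g^s$ changes by $O(T^{-1/4})$. Hence $\Lambda(\overline{f^s}g^s)=\overline{\Lambda f^s}\,g^s+o(1)$, and we conclude that
\begin{equation}
[A]_2\le aS/\omega_-+o(1),\qquad[\Lambda A]_1\le CS^2+o(1).
\label{eq:A2}
\end{equation}
Define $Z$ for $t<0$ by requiring \eqref{eq:dev} to hold, and put $z=[Z]_2$. For $R=0$ we have $S\le s_0$, and so $z\le Cs_0+o(1)$. Since $Z$ decays exponentially for $t>0$, the same bound holds for all finite $R$. For $R=\infty$ we have $z=0$.

\emph{Step 3: the slow part of the frequencies.} Apply $\Lambda$ to \eqref{eq:dev}. We have $\Lambda\dot p=o(1)$, $[\beta p]_1\le CS^2$, and $\Im[-\imath w^*/(\epsilon+\imath\delta)]=-h'(\delta)$. Thus $X=\Lambda b$ satisfies
\[
X_i(t)+\av{\gamma_{ij}[X_i(t)-X_j(t-\tau_{ij})]}_j=Y_i(t),\qquad[Y]_1\le C(S^2+z)+o(1),
\]
where $\gamma_{ij}=ah'(\delta_{ij})$. These coefficients are symmetric. They lie in $[0,a/\epsilon]$ because $D\le\epsilon$.

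Choose $\lambda=c/T$, with $c>0$ fixed and so small that $(e^{\lambda\tau_{\max}}-1)a/\epsilon\le1/2$. Put $d_i=\av{\gamma_{ij}}_j$ and $J_i=\int_{-\infty}^te^{\lambda(t'-t)}|X_i(t')|\,dt'$. Taking absolute values, integrating and averaging gives
\[
\av{(1+d_i)J_i}\le e^{\lambda\tau_{\max}}\av{d_jJ_j}+\int_{-\infty}^te^{\lambda(t'-t)}\av{|Y|}\,dt' .
\]
Hence $\av{J}$ is at most twice the last integral, and
\begin{equation}
[X]_1\le C(S^2+z)+o(1).
\label{eq:X}
\end{equation}

\emph{Step 4: comparison with uniformly rotating partners.} Let $B_i^s(t)=\int_{t-s}^tb_i$, and let $w^0_{ij}=\Es e^{-\imath(\delta_{ij}s+B_i^s)}$. This is the memory variable obtained when $\beta_{ij}$ is replaced by $b_i$. Then
\[
\av{w_{ij}-w_{ij}^0}_j=\Es\,e^{-\imath(\Omega_is+B_i^s)}(Pk^s)_i,\qquad
k_j^s=e^{\imath\Omega_js}(e^{\imath B_j^s}-1).
\]
Multiply the first equation of \eqref{eq:dev} by $b_i$ and average over a window. Lemma~\ref{le:syn}, applied to $w^0$, gives
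\begin{equation}
mS\le[A]_2+z+a\,\Es[Pk^s]_2+o(1).
\label{eq:single}
\end{equation}

The functions $k^s$ are uniformly bounded and uniformly Lipschitz, and $[k^s]_2\le sS$. Taylor's formula gives $[\Lambda k^s]_1\le s[X]_1+s^2S^2/2$. Take $\ell=T/M$ with $M$ fixed, and note that $\Lambda_\ell k^s=\Lambda_\ell\Lambda k^s+o(1)$ uniformly. By \eqref{eq:smooth} and \eqref{eq:X},
\[
\Es[Pk^s]_2\le CM^{-1/2}S+CM(S^2+z)+o(1).
\]
Insert this and \eqref{eq:A2} into \eqref{eq:single}. Since $m>a/\omega_-$, we can fix $M$ large enough to absorb the terms linear in $S$. The result is
\begin{equation}
S\le C_1(S^2+z)+o(1).
\label{eq:boot}
\end{equation}

\emph{Step 5: continuation.} Choose $s_0<1/(2C_1)$ so small that $z\le1/(8C_1^2)+o(1)$. Once the $o(1)$ terms are small, \eqref{eq:boot} excludes the value $S=1/(2C_1)$. But $S$ is continuous in $R$ and is at most $s_0$ at $R=0$. Hence $S<1/(2C_1)$ for all finite $R$, and $S\le1/(2C_1)$ for $R=\infty$. In the latter case $z=0$, so \eqref{eq:boot} gives $S\le S/2+o(1)$. Finally, $\|b\|\le S$.
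\end{proof}

The same limits determine the distribution of the coupling strengths.

\begin{corollary}\label{co:arcsine}
In the limit of Corollary~\ref{co:lattice} or of Theorem~\ref{th:local}, every $1$-Lipschitz function $g$ satisfies
\[
\Big\|\av{g(K_{ij}/\alpha)}-\frac1\pi\int_{-1}^1\frac{g(x)\,dx}{\sqrt{1-x^2}}\Big\|\le\sqrt\kappa+o(1).
\]
\end{corollary}

\begin{proof}
We have $|w^*-1|\le\sqrt\kappa$ and $\|p\|\le2\|b\|/\epsilon\to0$. So \eqref{eq:K} gives $\|K/\alpha-\cos\theta\|\le\sqrt\kappa+o(1)$. For each integer $l\ge1$ we have $|\av{e^{\imath l\theta_{ij}}}|\le|Pe^{\imath l\phi}|_2$. Apply Lemma~\ref{le:P} with $\nu_j=l\Omega_j$ and $\rho=l\omega_-/2$, and then Lemma~\ref{le:vdc}. This shows that $\|Pe^{\imath l\phi}\|\to0$. Now approximate $g(\cos\theta)$ uniformly by trigonometric polynomials.
\end{proof}

For slow learning $\kappa$ is small, so the weights approximately follow the arcsine law. They fill $[-\alpha,\alpha]$ and accumulate at its ends, in qualitative agreement with the two-dimensional simulations of Ref.~\cite{TE}.

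\section{Conclusion}

Under the hypotheses above, delay and Hebbian learning together produce an order that lives in the frequencies alone. In dimension two and higher, long delays prevent disordered oscillators from locking and leave weak static coupling without effect. Learning nevertheless draws the frequencies to the solution of Eq.~\eqref{eq:sc}, which contains neither the delays nor the geometry. The residual spread is nonzero, and for a narrow distribution it is $2\epsilon\sigma/(\alpha+2\epsilon)$ to leading order. Slower learning thus gives tighter frequencies, but selects them from all initial data only over a range that shrinks like $\sqrt{2\alpha\epsilon}$. The ring is different because locked waves survive there along an unbounded sequence of delays.

Our estimates are averages over time and over the network, so they allow rare excursions and a small fraction of exceptional oscillators. The lattice results are asymptotic and do not certify the particular $20\times20$ runs of Ref.~\cite{TE}. We have not proved attraction from arbitrary frequency histories when learning is slow and $\alpha T$ is large. Whether other attractors exist in that regime remains open.

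\end{document}
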